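\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{On Team Stability Without Clones}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When members of one population form teams under transferable utility, a stable matching need not exist. For pairs drawn from $m$ types of identical individuals, Chiappori, Galichon and Salani\'e showed that at most $m$ removals restore existence. We allow teams of up to $k$ members, and we let individuals of a type differ in $d$ bounded continuous traits on which the surplus depends smoothly. Removing $O(km\,\varepsilon^{-d/2})$ individuals then gives $\varepsilon$-stability, whatever the population size $N$. If nobody is removed, stability requires a total bonus of $O(km)$ when $d\le2$, and of $O((km)^{2/d}N^{1-2/d})$ when $d\ge3$ and $N\ge km$. The constants depend only on $d$ and on a bound on the surplus per member and the derivatives of the surplus. These orders are optimal in the worst case. We also determine the worst-case number of removals needed for exact stability in two models: teams of identical individuals within types, and pairs with arbitrary separable heterogeneity.
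\end{abstract}

\section{Introduction}

Professionals usually choose their partners among other members of the same profession. Such a market does not split into two sides, and it may have no stable matching even when partners can divide their output freely. It is then natural to ask how large an intervention is needed to stabilize it.

Chiappori, Galichon and Salani\'e \cite{CGS} (hereafter CGS) answered this question for teams of two, when the population consists of $m$ types of identical individuals. By their Theorem~4, at most $m$ individuals need to be removed, and compensating them costs at most $m\overline\Phi$, where $\overline\Phi$ is the largest surplus of a pair. Neither bound involves the population size $N$. But human capital is seldom duplicated exactly. If any two individuals differ, however slightly, then $m=N$ and the bounds say nothing. CGS mention both continuous types and larger teams as directions for further work.

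This paper allows for both in a finite market. Teams have at most $k$ members, each individual has a type and $d$ bounded continuous traits, and the surplus is smooth in the traits. Our first conclusion is that the number of removals can still be bounded independently of $N$. After $O(km\,\varepsilon^{-d/2})$ individuals have left, a moving cost of $\varepsilon$ per person makes the others stable. A single matching achieves this for all $\varepsilon$ at once.

Our second conclusion concerns a regulator who removes nobody and pays individuals to stay in their teams. With one or two traits, a total budget of $O(km)$ suffices. Up to a constant factor, the CGS cost bound therefore survives in markets where no two people are alike. With three or more traits it fails, and the worst-case budget is of order $(km)^{2/d}N^{1-2/d}$. For each $d$ we prove lower bounds that match these upper bounds in all the other parameters.

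Finally, we turn to the separable model used in empirical work, in which each individual has her own tastes over the types of her partners. CGS discuss this model on the condition that a stable matching exists. We show that for pairs, at most $m(m+5)/6$ removals always give exact stability, and we identify the worst case for every $m$.

\paragraph{Existing literature}

Approximate cores of games with small teams and few types go back to Kaneko and Wooders \cite{KW}. Kovalenkov and Wooders \cite{KoW} give explicit bounds in terms of the number of approximate types and the accuracy of the approximation. In our setting, treating individuals within distance $\delta$ as identical creates about $\delta^{-d}$ types and an error of order $\delta$ per head. For fixed $k$ and $m$, that route leads to $O(\varepsilon^{-d})$ removals and to a budget of $O(N^{d/(d+1)})$. By exploiting smoothness we halve the first exponent. We also reduce the budget from $N^{1/2}$ (one trait) and $N^{2/3}$ (two traits) to a constant. With a continuum of agents and bounded teams, exact existence was proved by Wang \cite{Wang}.

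The budget we study is the cost of stability of Bachrach et al.\ \cite{Bach}. For pairs with an arbitrary surplus, Vazirani \cite{Vaz} obtains a $2/3$-approximate core, and Koh and Sanit\`a \cite{KS} compute a smallest set of individuals to remove. At that level of generality, both the budget and the number of removals can be proportional to $N$.

Our proofs borrow several ideas. The change of variables in Section~\ref{app:seats} is that of Minty \cite{Minty}, which McCann, Pass and Warren \cite{MPW} applied to optimal transport. We round fractional teams in the manner of Beck and Fiala \cite{BF} and, with two traits, by a walk in subspaces akin to those of \cite{LM,Lar}. The case of two traits also uses space-filling curves \cite{PB}, greedy spanners \cite{ADDJS}, and the link between squared edge lengths and nearest-neighbor distances \cite{Coh,CMS}. Lemma~\ref{lem:transport} is a discrete analogue of an inequality of Peyre \cite{Pey}, proved by a duality argument of the kind used in \cite{AST}. To our knowledge, the covering bound in Lemma~\ref{lem:graph}(c) and its use for rounding are new.

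\section{A Simple Example}

\subsection{Unstable Matchings}

\begin{example}
Teams are pairs, and individuals with traits $x$ and $x'$ produce $1-|x-x'|^2$. Three individuals have trait $0$ and three have trait $\delta\in(0,1]$. To prevent blocking within a triple, its members must receive at least $3/2$ in total. The best matching contains one mixed pair and produces only $3-\delta^2$, so no matching is stable. If every pair splits its output equally, a bonus of $\delta^2/2$ to each member of the mixed pair eliminates all profitable deviations.
\end{example}

Now place an even number of triples on a regular grid in $[0,1]^d$ and pair off neighboring sites. The spacing $\delta$ is of order $N^{-1/d}$, and the bonuses add up to $N\delta^2/6$, which is of order $N^{1-2/d}$. We will show that, up to constants, no smooth surplus and no population is worse than these two configurations.

\subsection{Substitutes and Relays}

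The loss in the example is quadratic in $\delta$. For a general surplus, replacing a team member by someone at distance $\delta$ changes output by an amount of order $\delta$. However, it also changes the payoff that the team must offer, and the two effects cancel to first order unless the payoff schedule has a kink. We deal with kinks by locating each place in a team according to both the traits of its occupant and their marginal product. This can be done without increasing the dimension.

We then assemble teams from substitutes, starting with the closest ones. With two traits, each scale of distance may cost a constant, so this procedure only gives a budget of order $\log N$. To remove the logarithm we use relays. Filling a vacancy from distance $1$ costs about $1$, whereas a chain of $n$ individuals who each move by $1/n$ costs about $1/n$. Chains are obstructed by empty regions of the trait space, but the total area of those regions is bounded. The main work is to turn this observation into a bound for every population, while controlling the load on each relay.

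\section{The Formal Setting}

\subsection{Teams}

There are $N$ individuals. Individual $i$ has a type $c_i$ in a set $\mathcal X$ with $m$ elements, and traits $x_i\in[0,1]^d$. We write $n_c\ge1$ for the number of individuals of type $c$, and $|\cdot|$ for the Euclidean norm. A \emph{team} is a nonempty set of at most $k$ individuals, where $k\ge2$. The surplus of a team with $s$ members is a symmetric function $\Phi$ on $(\mathcal X\times[0,1]^d)^s$, and singles produce zero.

\begin{assumption}\label{ass}
There is $L>0$ such that, for all $s\le k$ and all types $c_1,\dots,c_s$, the function $F(x_1,\dots,x_s)=\Phi((c_1,x_1),\dots,(c_s,x_s))$ has two properties. First, $F\le Ls$. Second, for every $x$ there are vectors $p_1,\dots,p_s$ of norm at most $L$ such that
\[
F(x')\ge F(x)+\sum_{j}p_j\cdot(x'_j-x_j)-L\sum_j|x'_j-x_j|^2\qquad\text{for all }x'.
\]
\end{assumption}

Every twice continuously differentiable surplus satisfies Assumption~\ref{ass} for some $L$. The two properties are preserved under finite maxima, so teams may also choose among projects or allocate roles to their members. When $d=0$, the assumption only bounds the surplus per member. The model of CGS is the case $d=0$, $k=2$, $L=\overline\Phi/2$.

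\subsection{Stability and Its Cost}

An \emph{outcome} is a partition of the population into teams, together with payoffs $w_i$ such that $\sum_{i\in T}w_i=\Phi(T)$ for each team $T$ of the partition. A vector $r\ge0$ \emph{stabilizes} the outcome if
\[
\sum_{i\in S}(w_i+r_i)\ge\Phi(S)\qquad\text{for every possible team }S,
\]
singletons included. One can read $r_i$ as a bonus that $i$ forfeits if she deviates, or as her cost of moving. The outcome is \emph{$\varepsilon$-stable} if it is stabilized by $r_i\equiv\varepsilon$, and \emph{stable} if it is $0$-stable. The \emph{cost of stability} $\mathcal C$ is the minimum of $\sum_ir_i$ over all outcomes and stabilizing vectors.

\subsection{Identical Individuals Within Types}

Without traits, the CGS bound has an elementary extension to larger teams, with exact constants.

\begin{theorem}\label{thm:types}
Let $d=0$. Under Assumption~\ref{ass}, a stable outcome exists after at most $(k-1)m$ individuals are removed, and $\mathcal C\le(k-1)mL$. Both bounds are attained for all $k$ and $m$.
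\end{theorem}

\begin{proof}
See Section~\ref{app:types}.
\end{proof}

\section{Matching With Close Substitutes}

In this section $d\ge1$, and $C$ denotes positive constants that depend only on $d$. We make no assumption on the distribution of traits.

\begin{theorem}[Approximate stability]\label{thm:remove}
Under Assumption~\ref{ass}, there are an outcome and a stabilizing vector $r$ with the following property. For every $\varepsilon\in(0,1]$, some union $R_\varepsilon$ of teams of the outcome satisfies
\[
|R_\varepsilon|\le km\left(\frac{28d}{\varepsilon}\right)^{d/2}
\qquad\text{and}\qquad r_i\le L\varepsilon\ \text{ for all } i\notin R_\varepsilon .
\]
Hence removing $R_\varepsilon$ leaves an $L\varepsilon$-stable outcome. Paying $w_i+r_i$ to each removed individual costs at most $(1+2d)L|R_\varepsilon|$.
\end{theorem}

\begin{proof}
See Section~\ref{app:remove}.
\end{proof}

The next result keeps everyone in the market.

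\begin{theorem}[Cost of stability]\label{thm:cost}
Under Assumption~\ref{ass},
\[
\mathcal C\le
\begin{cases}
CL\,km&\text{if }d\le2,\\
CL\,(km)^{2/d}N^{1-2/d}&\text{if }d\ge3\text{ and }N\ge km.
\end{cases}
\]
\end{theorem}

\begin{proof}
See Section~\ref{app:cost}.
\end{proof}

Neither the bound on $|R_\varepsilon|$ nor the bound on $\mathcal C$ can be improved by more than a factor depending on $d$. More smoothness would not help, since our examples are quadratic in the traits.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $k\ge2$, $m\ge1$ and $L>0$.

(i) For every $\varepsilon\in(0,1/(60d)]$, there is a market satisfying Assumption~\ref{ass} in which at least $km\,\varepsilon^{-d/2}/C$ individuals must be removed for an $L\varepsilon$-stable outcome to exist.

(ii) For every $N\ge3km$, there is a market of size $N$ satisfying Assumption~\ref{ass} in which $\mathcal C\ge Lkm/C$ if $d\le2$, and $\mathcal C\ge L(km)^{2/d}N^{1-2/d}/C$ if $d\ge3$.
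\end{theorem}

\begin{proof}
See Section~\ref{app:lower}.
\end{proof}

Letting $\varepsilon\to0$ in (i) shows that the moving cost in Theorem~\ref{thm:remove} is needed. Even with one trait, no number of removals that is independent of $N$ guarantees exact stability.

\section{The Separable Roommate Problem}

Exact stability can be recovered under a different kind of heterogeneity. Let $k=2$, drop the traits and Assumption~\ref{ass}, and suppose that $i$ and $j$ produce
\begin{equation}\label{eq:sep}
\Phi_{ij}=a_i(c_j)+a_j(c_i),
\end{equation}
where each individual has her own arbitrary function $a_i:\mathcal X\to\mathbb R$. This is the symmetric separable specification in the conclusion of CGS, with the systematic part of the surplus divided equally between the two terms. Let $\overline\Phi\ge0$ be an upper bound on the $\Phi_{ij}$. Let $\omega_m$ be the largest number of edge-disjoint odd cycles in the complete graph on $m$ vertices.

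\begin{theorem}\label{thm:sep}
Under (\ref{eq:sep}), a stable outcome exists after at most
\[
m+\omega_m\le\frac{m(m+5)}{6}
\]
individuals are removed, and $\mathcal C\le(m+\omega_m)\overline\Phi/2$. For every $m$, some market requires $m+\omega_m$ removals and attains the bound on $\mathcal C$.
\end{theorem}

\begin{proof}
See Section~\ref{app:sep}.
\end{proof}

When $m\equiv1$ or $3\pmod 6$, the edges of the complete graph can be partitioned into triangles \cite{Kirk}, so the worst case is exactly $m(m+5)/6$. Idiosyncratic tastes thus raise the number of removals from linear to quadratic in $m$, but it remains bounded as the population grows.

\section{Conclusion}

Stability does not depend on the presence of clones. When output is smooth in the partners' skills, a small moving cost keeps all but a bounded number of individuals in place. Whether a fixed budget can always keep everyone in place depends on the number of skills: it can with two, and it cannot with three.

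These are worst-case statements, and we have not optimized the dependence of the constants on $d$. We also leave open the exact analogue of Theorem~\ref{thm:sep} for teams of three or more.

\appendix

\section{Appendix: Proofs}

Except in Section~\ref{app:sep}, we rescale the surplus so that $L=1$.

\subsection{Fractional Teams and Seats}\label{app:seats}

A \emph{list} $\tau$ is a sequence of $|\tau|\in\{1,\dots,k\}$ individuals, with repetitions allowed. Its surplus is determined by the types and traits of its entries. Let $n_{i\tau}$ count the occurrences of $i$ in $\tau$, and consider the linear program
\[
\max_{\lambda\ge0}\sum_\tau\lambda_\tau\Phi(\tau)\qquad\text{subject to}\qquad\sum_\tau n_{i\tau}\lambda_\tau=1\ \text{ for all }i.
\]
Fix an optimal $\lambda$, with support $\mathcal T$, and an optimal dual solution $u$. Then $\lambda\in[0,1]^{\mathcal T}$ and
\begin{equation}\label{eq:dual}
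\sum_in_{i\tau}u_i\ge\Phi(\tau)\ \text{ for every list, with equality if }\tau\in\mathcal T.
\end{equation}
In particular $u\ge0$.

A \emph{seat} $\sigma$ is a place in a list $\tau\in\mathcal T$. The individual $i(\sigma)$ in that place is its \emph{owner}, and the seat inherits her type $c_\sigma$ and traits $x_\sigma$. Applying Assumption~\ref{ass} at $\tau$ attaches a vector $p_\sigma$ to each seat of $\tau$. The \emph{position} of the seat is
\[
z_\sigma=\tfrac15\left(3x_\sigma+p_\sigma+(1,\dots,1)\right)\in[0,1]^d.
\]
For $y\in\mathbb R^{\mathcal T}$ we put $y_\sigma=y_\tau$ when $\sigma$ is a seat of $\tau$. The seats owned by any one individual have total $\lambda$-weight $1$. We call $y\in[0,1]^{\mathcal T}$ \emph{balanced} if $\sum_{\sigma:\,c_\sigma=c}y_\sigma=n_c$ for every type $c$. A list is \emph{fractional} if $0<y_\tau<1$.

\begin{lemma}\label{lem:sub}
Let $y$ be balanced. Give each seat $\sigma$ with $y_\sigma=1$ to a different individual of type $c_\sigma$, and let $\sigma'$ be a seat owned by that individual. Form one team from each list with $y_\tau=1$, and leave the set $R$ of all other individuals single. This partition has payoffs $w$ and a stabilizing vector $r$ with $w+r=u$, such that:

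(a) the individual given $\sigma$ has $r_i\le7|z_{\sigma'}-z_\sigma|^2$;

(b) $|R|=\sum_{\tau\text{ fractional}}y_\tau|\tau|$ and $\sum_{i\in R}r_i=\sum_{i\in R}u_i\le(1+2d)|R|$.
\end{lemma}

\begin{proof}
Take any seat $\sigma$ and any individual $i$ of the same type. Put $i$ in that place of the list, and apply (\ref{eq:dual}) to the old and the new list. By Assumption~\ref{ass},
\begin{equation}\label{eq:subgrad}
u_i-u_{i(\sigma)}\ge p_\sigma\cdot(x_i-x_\sigma)-|x_i-x_\sigma|^2.
\end{equation}
Everyone owns a seat, so $u$ varies by at most $\sqrt d+d\le2d$ within a type.

(a) Let $T$ be the team formed from $\tau$. For a seat $\sigma$ of $\tau$, write $\Delta x=x_{\sigma'}-x_\sigma$, and define $\Delta p$ and $\Delta z$ likewise. Inequality (\ref{eq:subgrad}) at the seat $\sigma'$ gives
\[
u_{i(\sigma')}-u_{i(\sigma)}\le p_{\sigma'}\cdot\Delta x+|\Delta x|^2 .
\]
Assumption~\ref{ass} gives $\Phi(T)\ge\Phi(\tau)+\sum_\sigma(p_\sigma\cdot\Delta x-|\Delta x|^2)$. Using (\ref{eq:dual}),
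\begin{align*}
0\le\sum_{i\in T}u_i-\Phi(T)&\le\sum_\sigma\left(\Delta p\cdot\Delta x+2|\Delta x|^2\right)\\
&=\sum_\sigma\left(5\Delta z\cdot\Delta x-|\Delta x|^2\right)\le\frac{25}{4}\sum_\sigma|\Delta z|^2 .
\end{align*}
So the deficit $\sum_{i\in T}u_i-\Phi(T)$ can be divided into shares $r_i\ge0$ that obey (a). Put $r_i=u_i$ on $R$, and $w=u-r$. Each team then distributes exactly its surplus, and $r$ is stabilizing by (\ref{eq:dual}).

(b) Since $y$ is balanced, the number of individuals of type $c$ in $R$ equals the total $y$-weight of the seats of type $c$ in fractional lists. This gives the formula for $|R|$. As $u$ varies by at most $2d$ within a type, it also gives
\[
\sum_{i\in R}u_i\le\sum_{\sigma:\,0<y_\sigma<1}y_\sigma\,(u_{i(\sigma)}+2d)=\sum_{\tau\text{ fractional}}y_\tau\left(\Phi(\tau)+2d|\tau|\right).
\]
The last sum is at most $(1+2d)|R|$, because $\Phi(\tau)\le|\tau|$.
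\end{proof}

\subsection{Proof of Theorem \ref{thm:types}}\label{app:types}

\begin{proof}
The polytope of balanced vectors contains $\lambda$. Let $y$ be one of its vertices, with $t$ fractional lists. The vectors of type counts of these lists are linearly independent. Hence $t\le m$, and at least $t$ types occur in them. For each such type, the sum of $1-y_\sigma$ over its seats in fractional lists is positive, and it is an integer because $y$ is balanced. Therefore
\[
\sum_{\tau\text{ fractional}}(1-y_\tau)|\tau|\ge t,\qquad\text{so}\qquad\sum_{\tau\text{ fractional}}y_\tau|\tau|\le(k-1)t .
\]
Fill the seats with $y_\sigma=1$ by distinct individuals of the right types, and apply Lemma~\ref{lem:sub} with $d=0$. We obtain $r=0$ outside $R$, and $\sum_ir_i\le|R|\le(k-1)m$.

For sharpness, take $2k-1$ individuals of each type. Let teams of $k$ members of the same type produce $k$, and all other teams produce $0$. If $n\ge k$ individuals of a type are present, averaging over their subsets of size $k$ shows that $w_i+r_i$ sums to at least $n$ over them. Total output is at most $km$, so $\mathcal C\ge(k-1)m$. In a stable outcome of any subpopulation $w\ge0$, so members of unproductive teams receive $0$ and each type receives at most $k$ in total. Thus at most $k$ individuals of each type can remain.
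\end{proof}

\subsection{Proof of Theorem \ref{thm:remove}}\label{app:remove}

\begin{proof}
Consider the nested partitions of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. A \emph{cell of level $j$} is the set of seats of one type whose positions lie in one such cube. There are at most $m2^{jd}$ such cells. Write $y(Q)=\sum_{\sigma\in Q}y_\sigma$. Choose $J$ so large that seats in the same cell of level $J$ have the same position.

We first select for each individual one of the seats she owns, her \emph{home}, so that every cell $Q$ of level at most $J$ contains at least $\lfloor\lambda(Q)\rfloor$ homes. To do so, consider the network in which each individual supplies one unit. Flow passes from her to her seats, then through the cells that contain them from level $J$ to level $0$, and then to a sink. Impose the lower bound $\lfloor\lambda(Q)\rfloor$ on the arc leaving $Q$. The weights $\lambda$ define a feasible flow. By the integrality theorem for network flows there is a feasible integer flow, and it selects the homes.

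Put $y^{J+1}=\lambda$, and perform stages $j=J,\dots,0$. At stage $j$, let $y^j$ be a vertex of the polytope
\[
\left\{y\in[0,1]^{\mathcal T}:\
\begin{array}{l}
y(Q)=\lambda(Q)\text{ for all cells $Q$ of level }j,\\
y_\tau=y^{j+1}_\tau\text{ whenever }y^{j+1}_\tau\in\{0,1\}
\end{array}\right\},
\]
which contains $y^{j+1}$. Then $y^j$ is balanced and has at most $m2^{jd}$ fractional lists. Give each unfilled seat with $y^j_\sigma=1$ to an unseated individual whose home lies in the same cell of level $j$.

This is possible. A cell $Q$ of level $j$ has at most $\lfloor\lambda(Q)\rfloor$ seats with $y^j_\sigma=1$, and at least that many homes. Moreover, the seats of $Q$ filled at earlier stages are occupied by exactly those seated individuals whose homes lie in $Q$.

Let $R_j$ be the set of individuals still unseated after stage $j$. Lemma~\ref{lem:sub}(b), applied to $y^j$, gives
\begin{equation}\label{eq:Rj}
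|R_j|\le km2^{jd},\qquad\sum_{i\in R_j}u_i\le(1+2d)|R_j|.
\end{equation}
Take the outcome and the vector $r$ that the lemma provides for $y^0$, with homes in the role of $\sigma'$. Each $R_j$ is a union of teams of this outcome. An individual seated at stage $j$ has $r_i\le7d\,4^{-j}$, and she has $r_i=0$ if $j=J$.

Given $\varepsilon\in(0,1]$, let $j$ be the least integer with $4^j\ge7d/\varepsilon$. Then $j\ge1$ and $4^j<28d/\varepsilon$. The set $R_\varepsilon=R_{\min(j,J)}$ has all the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}}\label{app:cost}

In the construction above, individuals seated at a stage $j<J$ belong to $R_{j+1}$. By (\ref{eq:Rj}),
\[
\mathcal C\le(1+2d)km+7d\sum_{j\ge0}4^{-j}\min\left(N,\,km2^{(j+1)d}\right).
\]
For $d=1$ this is at most $31km$. For $d\ge3$ and $N\ge km$, the terms increase geometrically until $2^j$ is of order $(N/km)^{1/d}$, and then decrease geometrically. The bound is then at most $C(km)^{2/d}N^{1-2/d}$.

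From now on $d=2$, and $C$ denotes absolute constants. We build a network of relays, bound the cost of using it, and then round $\lambda$ so that this cost is small.

\subsubsection*{The network}

For a graph whose vertices are points of the plane, let $\ell_e$ be the Euclidean length of an edge $e$. The \emph{weight} of a path is the sum of $\ell_e^2$ over its edges, and $D(v,v')$ is the least weight of a path from $v$ to $v'$.

\begin{lemma}\label{lem:graph}
Every nonempty finite set $P\subset[0,1]^2$ is the vertex set of a graph in which $D(v,v')\le2|v-v'|^2\le4$ for all $v,v'$, and:

(a) every vertex has degree at most $8$;

(b) $\sum_e\ell_e^2\le C$;

(c) $\int_0^4K_P(\theta)\,d\theta\le C$, where $K_P(\theta)$ is the least number of sets of $D$-diameter at most $\theta$ that partition $P$.
\end{lemma}

\begin{proof}
Examine the pairs $\{v,v'\}$ in nondecreasing order of distance. Add the edge $vv'$ unless the current graph already joins its ends by a path of weight at most $2|v-v'|^2$. Once a pair has been examined, such a path exists.

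(a) Suppose that $vv_1$ is added before $vv_2$, with lengths $a\le b$, and that the angle between these edges has cosine at least $3/4$. Then
\[
|v_1-v_2|^2\le a^2+b^2-\tfrac32ab\le b^2-a^2/2 .
\]
So $\{v_1,v_2\}$ was examined before $\{v,v_2\}$. Hence $v$ and $v_2$ were already joined with weight at most $a^2+2(b^2-a^2/2)=2b^2$, a contradiction. All angles at $v$ therefore exceed $\arccos(3/4)>2\pi/9$.

(b) Let $\rho(q)$ be the distance from $q\in\mathbb R^2$ to $P$. We use two properties of an edge $e=v_1v_2$.

First, the open disc with diameter $e$ contains no point $v$ of $P$. Otherwise $|v_1-v|^2+|v-v_2|^2<\ell_e^2$, both of these pairs were examined earlier, and $e$ would not have been added.

Second, no earlier edge $v_1'v_2'$ satisfies both $|v_1-v_1'|\le\ell_e/2$ and $|v_2-v_2'|\le\ell_e/2$. Otherwise the ends of $e$ were already joined with weight at most $\ell_e^2/2+\ell_e^2+\ell_e^2/2$.

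Let $B_e$ be the disc of radius $\ell_e/4$ centered at the midpoint of $e$. If $q\in B_e$, the first property gives $\ell_e/4\le\rho(q)\le3\ell_e/4$. Thus both ends of $e$ lie within $3\rho(q)$ of $q$. View the edges with $q\in B_e$ as points of $\mathbb R^4$. They lie in a ball of radius $3\sqrt2\,\rho(q)$, and by the second property they are more than $2\rho(q)/3$ apart. Comparing volumes, there are at most $C$ of them. The discs $B_e$ thus have bounded overlap and lie in $[-1,2]^2$, so their total area is bounded.

(c) For $v\in P$ and $q\in\mathbb R^2$, let $I_v(q)$ be the integral of $\rho$ along the segment $[v,q]$, with respect to arc length. We claim that
\begin{equation}\label{eq:DI}
D(v,v')\le24\left(I_v(q)+I_{v'}(q)\right)\qquad\text{for all }v,v'\in P,\ q\in\mathbb R^2 .
\end{equation}
Fix $v$ and put $\psi(q)=\min_{a\in P}\,[D(v,a)+4|q-a|^2]$. On $P$ we have $\psi=D(v,\cdot)$. Let $a$ attain the minimum at $q$, and let $a_0$ be a point of $P$ nearest to $q$. Then
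\[
4|q-a|^2\le D(a,a_0)+4\rho(q)^2\le2\left(|q-a|+\rho(q)\right)^2+4\rho(q)^2,
\]
which forces $|q-a|\le3\rho(q)$. Along a segment, $\psi$ is Lipschitz and almost everywhere has the derivative of a minimizing quadratic. That derivative is at most $24\rho$ in absolute value. Integrating from $v$ to $q$ and from $q$ to $v'$ proves (\ref{eq:DI}).

For $\eta>0$ let $U_v=\{q:I_v(q)<\eta\}$. Since $\rho$ is $1$-Lipschitz and vanishes at $v$, we have $I_v(q)\ge\rho(q)^2/2$. So $\rho<\sqrt{2\eta}$ on $U_v$. On each ray from $v$, the integral of $\rho$ over the part in $U_v$ equals $\eta$, and at most $\eta/2$ of it comes from points within $\sqrt\eta$ of $v$. In polar coordinates this gives
\[
\int_{U_v}\rho(q)\,dq\ge2\pi\sqrt\eta\cdot\frac\eta2=\pi\eta^{3/2}.
\]
Take a maximal subset of $P$ whose pairwise $D$-distances exceed $48\eta$. Its sets $U_v$ are disjoint by (\ref{eq:DI}). Assigning each point of $P$ to a $D$-closest member of the subset gives a partition into sets of diameter at most $96\eta$. Hence
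\[
K_P(96\eta)\le\frac1{\pi\eta^{3/2}}\int_{\{\rho<\sqrt{2\eta}\}}\rho(q)\,dq .
\]
Integrate over $0<\eta\le1/24$ and exchange the integrals:
\[
\int_0^4K_P(\theta)\,d\theta\le\frac{96}\pi\int_{\{0<\rho<1\}}\rho(q)\int_{\rho(q)^2/2}^\infty\eta^{-3/2}\,d\eta\,dq
=\frac{192\sqrt2}{\pi}\operatorname{area}\{\rho<1\}.
\]
This area is at most $9$.
\end{proof}

\subsubsection*{The cost of a flow}

Orient the edges arbitrarily. A \emph{flow} $f$ assigns a real number to each edge, $\operatorname{div}f(v)$ is the inflow minus the outflow at $v$, and $\|f\|^2=\sum_e\ell_e^2f_e^2$. For nonnegative measures $\mu,\nu$ on $P$ with equal mass, let $W(\mu,\nu)$ be the minimum of $\sum\Gamma(v,v')|v-v'|^2$ over couplings $\Gamma$ of $\mu$ and $\nu$.

\begin{lemma}\label{lem:transport}
In the graph of Lemma~\ref{lem:graph}, suppose that $\mu\ge k$ and $\nu\ge0$ at every vertex, and that $\operatorname{div}f=\nu-\mu$. Then $W(\mu,\nu)\le Ck+65\|f\|^2/k$.
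\end{lemma}

\begin{proof}
Reorient edges so that $f\ge0$. For $\varphi:P\to\mathbb R$ and $t\in[1,2]$, put
\[
\varphi_t(v)=\min_{a\in P}\left[\varphi(a)+|v-a|^2/t\right].
\]
By linear programming duality, $W(\mu,\nu)/2$ is the supremum over $\varphi$ of $\sum\varphi_2\nu-\sum\varphi\mu$.

Fix $\varphi$, and let $h_t(v)=|v-a|/t$ for a minimizer $a$. For almost every $t$ we have $\partial_t\varphi_t(v)=-h_t(v)^2$. If $e$ goes from $v$ to $v'$, using the same point $a$ at $v'$ shows that $\varphi_t(v')-\varphi_t(v)\le\ell_e^2+2\ell_eh_t(v)$. With $b(v)=\sum_{e\text{ leaving }v}f_e\ell_e$, it follows that
\[
\sum_v\varphi_t(v)\left(\nu(v)-\mu(v)\right)\le\sum_ef_e\ell_e^2+2\sum_vh_t(v)b(v).
\]
Set $s=2-t$ and $\mu_t=s^2\mu+(1-s^2)\nu$. Then $\mu_t\ge s^2k$ and $\partial_t\mu_t=2s(\nu-\mu)$. For almost every $t$,
\begin{align*}
\frac{d}{dt}\sum_v\varphi_t(v)\mu_t(v)&\le2s\sum_ef_e\ell_e^2+\sum_v\left(4s\,h_t(v)b(v)-ks^2h_t(v)^2\right)\\
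&\le2s\sum_ef_e\ell_e^2+\frac4k\sum_vb(v)^2 .
\end{align*}
The degree bound gives $\sum_vb(v)^2\le8\|f\|^2$. Integrating over $[1,2]$ and using $\varphi_1\le\varphi$, we get
\[
W(\mu,\nu)\le2\sum_ef_e\ell_e^2+\frac{64}k\|f\|^2 .
\]
Finally $2f_e\le k+f_e^2/k$, and $\sum_e\ell_e^2\le C$.
\end{proof}

\subsubsection*{Rounding}

We group seats so that each relay has weight at least $k$. The Hilbert curve is a surjection $\gamma:[0,1]\to[0,1]^2$ with $|\gamma(s)-\gamma(t)|^2\le C|s-t|$. Choose a preimage of each position, and sort the seats of type $c$ accordingly. Cut this sequence into consecutive \emph{packets}, closing a packet as soon as its $\lambda$-weight reaches $k$, and merging any remainder into the last packet. If $n_c<k$, use a single packet.

Every packet has weight at most $3k$, and at least $k$ unless it is the only one of its type. The parameter intervals of the packets of a type have disjoint interiors, so their squared diameters sum to at most $C$.

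Pick one position in each packet, and let $P_c$ be the set of positions picked for type $c$. Let $V$ be the disjoint union of the $P_c$, and let $v_\sigma\in V$ be the point picked in the packet of $\sigma$. Then
\begin{equation}\label{eq:packets}
\sum_\sigma\lambda_\sigma|z_\sigma-v_\sigma|^2\le Ckm .
\end{equation}
Put the graph of Lemma~\ref{lem:graph} on each $P_c$, with no edges between types. For $y\in\mathbb R^{\mathcal T}$ define $\mu_y(v)=\sum_{\sigma:\,v_\sigma=v}y_\sigma$. We have $\mu_\lambda\ge k$ on $P_c$ whenever $|P_c|\ge2$.

\begin{lemma}\label{lem:round}
There is a random pair $(y,f)$, with finitely many values, such that $y$ is balanced and has fewer than $2m$ fractional lists, $\operatorname{div}f=\mu_y-\mu_\lambda$, $\mathbb Ey=\lambda$, and $\mathbb E\|f\|^2\le Ck^2m$.
\end{lemma}

\begin{proof}
Let $K(\theta)=\sum_cK_{P_c}(\theta)$. For $n\ge m$, let $\theta_n$ be the least $\theta\ge0$ with $K(\theta)\le n$. This sequence is nonincreasing, at most $4$, and eventually zero. Exactly $K(\theta)-m$ of its terms exceed $\theta$, so Lemma~\ref{lem:graph}(c) gives
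\begin{equation}\label{eq:theta}
\sum_{n\ge m}\theta_n=\int_0^4\left(K(\theta)-m\right)d\theta\le Cm .
\end{equation}

Start from $y=\lambda$ and $f=0$. While the number $t$ of fractional lists is at least $2m$, perform the following step, with $n=\lfloor t/2\rfloor$.

Partition $V$ into at most $n$ clusters, each within one type and of $D$-diameter at most $\theta_n$. Choose a hub in each cluster. Let $g_v$ be the unit flow to $v$ from the hub of its cluster, along a path of least weight, so that $\|g_v\|^2\le\theta_n$. For a fractional list $\tau$, let $f^\tau$ be the sum of $g_{v_\sigma}$ over its seats. Then $\|f^\tau\|^2\le k^2\theta_n$.

Consider the vectors $\xi\in\mathbb R^{\mathcal T}$ that are supported on fractional lists and for which $\mu_\xi$ sums to zero on every cluster. They form a space of dimension at least $t-n\ge t/2$. For an orthonormal basis $(\xi^a)$ of this space, Bessel's inequality, applied edge by edge, gives
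\[
\sum_a\Big\|\sum_\tau\xi^a_\tau f^\tau\Big\|^2\le\sum_{\tau\text{ fractional}}\|f^\tau\|^2\le tk^2\theta_n .
\]
So the space contains a unit vector $\xi$ for which $g=\sum_\tau\xi_\tau f^\tau$ satisfies $\|g\|^2\le2k^2\theta_n$. The contributions of the hubs cancel, so $\operatorname{div}g=\mu_\xi$.

The numbers $\alpha$ with $y+\alpha\xi\in[0,1]^{\mathcal T}$ form a compact interval with $0$ in its interior. Draw $\alpha$ from its two endpoints, with mean zero. Replace $(y,f)$ by $(y+\alpha\xi,\,f+\alpha g)$. This ends the step.

Each step reduces $t$, keeps $y$ balanced, and preserves $\operatorname{div}f=\mu_y-\mu_\lambda$. The process is a martingale and stops after at most $|\mathcal T|$ steps. At the end $\mathbb Ey=\lambda$, and by orthogonality of martingale increments,
\[
\mathbb E\|f\|^2\le2k^2\,\mathbb E\sum_{\text{steps}}\alpha^2\,\theta_{\lfloor t/2\rfloor}=2k^2\sum_{n\ge m}(\theta_n-\theta_{n+1})\,\mathbb EA_n,
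\]
where $A_n$ is the sum of $\alpha^2$ over the steps that start with $t\le2n+1$.

Since $\xi$ is a unit vector, each step lowers the nonnegative quantity $\sum_\tau y_\tau(1-y_\tau)$ by $\alpha^2$, plus a term of conditional mean zero. When $t\le2n+1$ first holds, this quantity is at most $(2n+1)/4\le n$. Hence $\mathbb EA_n\le n$. Summation by parts and (\ref{eq:theta}) now give
\[
\mathbb E\|f\|^2\le2k^2\Big(m\theta_m+\sum_{n>m}\theta_n\Big)\le Ck^2m .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost} for $d=2$]
Take $(y,f)$ from Lemma~\ref{lem:round}. Let $W_c$ be the cost $W$ between the restrictions of $\mu_\lambda$ and $\mu_y$ to $P_c$. It is zero if $|P_c|=1$, and otherwise Lemma~\ref{lem:transport} applies. Put
\[
Z=\sum_\sigma\lambda_\sigma|z_\sigma-v_\sigma|^2+\sum_cW_c+\sum_\sigma y_\sigma|z_\sigma-v_\sigma|^2 .
\]
By (\ref{eq:packets}), the identity $\mathbb Ey=\lambda$, and the two lemmas,
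\[
\mathbb EZ\le Ckm+\frac{65}{k}\,\mathbb E\|f\|^2\le Ckm .
\]
Fix a realization with $Z\le Ckm$.

Now compose three transfers of mass. Send the weight $\lambda_{\sigma'}$ of each seat $\sigma'$ to $v_{\sigma'}$. Apply an optimal coupling within each $P_c$. Then distribute the mass $\mu_y(v)$ among the seats $\sigma$ with $v_\sigma=v$, giving $y_\sigma$ to each. This yields a coupling $\Gamma(\sigma',\sigma)$ of the seat weights $\lambda$ and $y$ that links only seats of the same type. Since $|a+b+c|^2\le3(|a|^2+|b|^2+|c|^2)$,
\[
\sum_{\sigma',\sigma}\Gamma(\sigma',\sigma)\,|z_{\sigma'}-z_\sigma|^2\le3Z .
\]
Regard each pair $(\sigma',\sigma)$ of the same type with $y_\sigma=1$ as an edge between the individual $i(\sigma')$ and the seat $\sigma$, with cost $|z_{\sigma'}-z_\sigma|^2$. On these edges, $\Gamma$ is a fractional bipartite matching that fills every such seat and uses each individual at most once. By integrality of bipartite matching, an integer matching does the same at no greater cost.

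Apply Lemma~\ref{lem:sub} to this matching. There are fewer than $2m$ fractional lists, so $|R|\le2km$. Therefore $\mathcal C\le21Z+10km\le Ckm$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Fix $\delta\in(0,1]$ and put $b=\delta^2/(2d)$. Let a team of $k$ members of the same type, with mean trait $\bar x$, produce
\[
kb-\frac1{2d}\sum_j|x_j-\bar x|^2=kb-\frac1{4dk}\sum_{j,j'}|x_j-x_{j'}|^2 ,
\]
and let all other teams produce $0$. Assumption~\ref{ass} holds with $L=1$, taking $p_j=(\bar x-x_j)/d$ for the first kind of team and $p_j=0$ for the others.

A \emph{site} is a type together with a point of $(\delta\mathbb Z)^d\cap[0,1]^d$. Suppose that everyone is located at a site, with $n_g$ individuals at site $g$. Define $\chi(n)=h(k-h)$, where $h$ is the remainder of $n$ modulo $k$. This function is $k$-Lipschitz. It is also subadditive. Indeed, for remainders with $h+h'\le k$ we have $\chi(h+h')=\chi(h)+\chi(h')-2hh'$, and the other case follows from the symmetry $h\mapsto k-h$.

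Any team $T$, with $n_{Tg}$ members at site $g$, satisfies
\[
\Phi(T)\le b|T|-\frac b{2k}\sum_g\chi(n_{Tg}).
\]
For the first kind of team, this holds because distinct sites of a type are at least $\delta$ apart. For the others, it holds because $\chi(n)\le kn$. By subadditivity, every partition produces at most $b\sum_g\,[n_g-\chi(n_g)/(2k)]$.

On the other hand, if $r$ stabilizes an outcome, then $w_i+r_i\ge0$ for all $i$. Moreover $w_i+r_i$ sums to at least $bn_g$ over any site with $n_g\ge k$, by averaging over its subsets of size $k$. Subtracting output,
\begin{equation}\label{eq:lower}
\sum_ir_i\ge b\sum_g\left(\frac{\chi(n_g)}{2k}-n_g\mathbf 1\{n_g<k\}\right).
\end{equation}
Let $\kappa=k+\lfloor k/2\rfloor$. A site with $\kappa$ individuals contributes at least $k/9$ to the sum on the right. If $j$ of them are removed, it still contributes at least $k/9-5j/2$. Indeed the first term falls by at most $j/2$, and $\kappa-j<k$ implies $k<2j$.

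(i) Let $q=\lfloor(60d\varepsilon)^{-1/2}\rfloor\ge1$ and $\delta=1/q$, so that $b\ge30\varepsilon$. Put $\kappa$ individuals at each of $q^d$ sites of each type. There are $M=mq^d$ occupied sites, and $N\le3kM/2$. If at most $kM/45$ individuals are removed, (\ref{eq:lower}) gives
\[
\sum_ir_i\ge\frac{bkM}{18}\ge\frac53\,\varepsilon kM>\varepsilon N .
\]
So no outcome of the remaining population is $\varepsilon$-stable. Since $q\ge\frac12(60d\varepsilon)^{-1/2}$, the claim follows.

(ii) Let $M=1$ if $d\le2$, and $M=\lfloor N/(3km)\rfloor$ if $d\ge3$. Take $\delta=1/\lceil M^{1/d}\rceil$, so that each type has at least $M+1$ sites. Divide the $N$ individuals among the types so that each has at least $3kM$. For each type, put $\kappa$ individuals at each of $M$ sites. Put the others, who number at least $k$, at one more site. Since $\delta\ge M^{-1/d}/2$, inequality (\ref{eq:lower}) gives
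\[
\mathcal C\ge\frac{bkmM}9\ge\frac{km\,M^{1-2/d}}{72d}.
\]
This is the required bound, because $M\ge N/(6km)$ when $d\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}\label{app:sep}

\begin{proof}
Maximize $\sum_{\{i,j\}}y_{ij}\Phi_{ij}$ over nonnegative weights on pairs of distinct individuals, subject to $\sum_{j\ne i}y_{ij}\le1$ for all $i$. By a theorem of Balinski \cite{Bal} (see also \cite[Theorem~2]{KS}), every vertex of this polytope has entries in $\{0,\frac12,1\}$, and its edges of weight $\frac12$ form vertex-disjoint odd cycles. As in \cite{KS}, choose among the optimal solutions of this form one with the fewest cycles.

We claim that no unordered pair of types occurs on edges of two different cycles. Suppose that edges $ij$ and $i'j'$ lie on different cycles, with $c_i=c_{i'}$ and $c_j=c_{j'}$. By (\ref{eq:sep}),
\[
\Phi_{ij}+\Phi_{i'j'}=\Phi_{ij'}+\Phi_{i'j}.
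\]
Replacing the first two edges by the last two merges the cycles into one even cycle of the same value. Replacing that cycle by the better of its two perfect matchings does not lower the value. This gives an optimal solution with fewer cycles, a contradiction.

By the claim, at most $m$ cycles contain an edge between individuals of the same type. Each other cycle projects to a closed walk of odd length in the complete graph on $\mathcal X$, and the edges of such a walk contain an odd cycle. By the claim again, these odd cycles are edge-disjoint. So there are at most $m+\omega_m$ cycles in all. Since a cycle has at least three edges, $\omega_m\le m(m-1)/6$.

Let $u\ge0$ be an optimal dual solution. Then $u_i+u_j\ge\Phi_{ij}$, with equality when $y_{ij}>0$, and $u_i=0$ if $i$ lies on no edge of positive weight. From each cycle, remove a member with the smallest $u_i$; this payoff is at most $\overline\Phi/2$. Pair the other members along the cycle, and keep the pairs with $y_{ij}=1$. With payoffs $u$, this is a stable outcome of the remaining population. Alternatively, keep the removed individuals as singles with $r_i=u_i$. This gives the bound on $\mathcal C$.

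For sharpness, create for each type three individuals who \emph{accept} only their own type. Next take $\omega_m$ edge-disjoint odd cycles on $\mathcal X$. For each cycle and each of its vertices, create one individual of that type, who accepts only the two neighboring types on the cycle. Let $a_i(c)=\frac12$ if $i$ accepts $c$, and $a_i(c)=-1$ otherwise. A pair produces $1$ if its members accept each other's types, and a negative amount otherwise. Since the cycles are edge-disjoint, the pairs that produce $1$ form $m+\omega_m$ vertex-disjoint odd cycles of individuals.

On such a cycle of length $n$, the sum of $w_i+r_i$ must be at least $n/2$, while its members can form at most $(n-1)/2$ productive pairs. Summing over cycles gives $\mathcal C\ge(m+\omega_m)/2$, with $\overline\Phi=1$. A stable outcome forms no pair with negative surplus, so the members of an intact cycle would receive at most $(n-1)/2$ in total. Hence at least one individual must be removed from each of the $m+\omega_m$ cycles.
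\end{proof}

\end{document}
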